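# Two-sided and ordered $(S)_+$ conditions: generalized variational inequalities without weak compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** Chiang and Wang solved generalized variational inequalities on weakly compact convex sets for bounded, upper semicontinuous $(S)_+$ mappings with nonempty convex weak-star compact values. We extend their theorem to all closed bounded convex subsets of Banach spaces. The $(S)_+$ condition is replaced by a global two-sided condition and a local ordered condition, which together are equivalent to it on weakly compact sets. The solution set is then nonempty and norm compact. The global condition is necessary if this conclusion is to persist on closed convex subsets and under compact affine perturbations. The local condition cannot be omitted, and for affine mappings it is necessary in the same sense. A second theorem, for possibly unbounded Brézis pseudomonotone mappings, requires weak compactness only of certain Galerkin sequences. An application to complementarity problems is given.

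**Keywords** Generalized variational inequalities · The $(S)_+$ condition · Nonreflexive spaces · Exceptional families of elements

## 1 Introduction

Let $X$ be a real normed space, and let $X_s^*$ be its dual $X^*$ with the weak-star topology. Let $K\subset X$ be nonempty and convex, and let $T:K\to2^{X^*}$ have graph $\mathcal G(T)$. The generalized variational inequality $\mathrm{GVI}(T,K)$ asks for $(x,y)\in\mathcal G(T)$ with
$$\langle y,u-x\rangle\ge0\quad\text{for all }u\in K.$$
The set of first components of solutions is denoted by $\mathrm{Sol}(T,K)$. We call $T$ *bounded* if it maps bounded sets to norm bounded sets. We call it a *Kakutani mapping* if it is upper semicontinuous from the norm topology into $X_s^*$ and has nonempty convex weak-star compact values.

The $(S)_+$ condition goes back to Browder [4]. In the form used by Chiang and Wang [7], it requires that $\{x_n\}$ have a norm convergent subsequence whenever $(x_n,y_n)\in\mathcal G(T)$ and
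$$x_n\xrightarrow{w}x\in K,\qquad \liminf_{n\to\infty}\langle y_n,x-x_n\rangle\ge0.\tag{1}$$
Their main result [7, Theorem 3.2] says that $\mathrm{GVI}(T,K)$ is solvable if $K$ is weakly compact and $T$ is a bounded Kakutani mapping satisfying this condition. In barreled spaces boundedness can be dropped [7, Theorem 3.4]. They assume upper semicontinuity on convex hulls of compact sets, which is equivalent to upper semicontinuity on $K$ because $K$ is metrizable.

The theory of pseudomonotone mappings [3,5,13,15] weakens the assumptions on $T$. It retains weak compactness, either of $K$ or through a coercivity condition such as that of Fan [10]. For nonreflexive spaces there are results in biduals [6,20] and in complementary systems [16], where weak-star compactness is available instead. Another approach assumes that Galerkin approximations are compact, as for A-proper mappings [17]; see also [21].

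Our main result, Theorem 3.2, assumes neither compactness of $K$ nor compactness of all Galerkin sequences. It applies, for example, on the unit ball of $c_0$, which has no extreme points and so is not compact in any Hausdorff locally convex topology. It contains [7, Theorem 3.2] as the weakly compact case.

Section 2 introduces the two conditions that replace $(S)_+$. It also shows that they can be satisfied on every closed bounded convex subset of a separable Banach space. Section 3 proves the main theorem and its converses. These converses are related to that of Ernst and Théra [9] for linear operators on Hilbert spaces. The same section extends the existence theorem for pseudomonotone mappings, and with it [7, Theorem 3.4]. Section 4 treats complementarity problems.

Several ideas are borrowed. The cutoff in the proof of Theorem 3.2 is the usual device of topological transversality [12]. Mappings that are locally of class $(S)_+$ occur, for reflexive spaces, in [8]. The role of the order of two limits is familiar from Gossez's operator [11] and from Simons's operators of type (NI) [18]. The proof of Theorem 3.5 uses Whitley's argument [22] for the Eberlein–Šmulian theorem.

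## 2 The $(S)_+$ condition without weak limits

In this section $K$ is a nonempty, bounded, complete and convex subset of $X$, and $T$ is bounded. Closed bounded convex subsets of Banach spaces qualify, and so do weakly compact convex subsets of normed spaces.

### Two conditions

We say that $T$ satisfies the *two-sided $(S)_+$ condition* if $\{x_n\}$ has a norm convergent subsequence whenever $(x_n,y_n)\in\mathcal G(T)$ and
$$\liminf_{m,n\to\infty}\langle y_n,x_m-x_n\rangle\ge0.\tag{2}$$
Here $\liminf_{m,n\to\infty}$ means $\lim_{k}\inf_{m,n\ge k}$.

We say that $T$ satisfies the *ordered $(S)_+$ condition on $V\subset K$* if the same conclusion holds whenever $(x_n,y_n)\in\mathcal G(T)$, $x_n\in V$ and
$$\liminf_{m\to\infty}\ \liminf_{n\to\infty}\langle y_n,x_m-x_n\rangle\ge0.\tag{3}$$
It satisfies this condition *locally* if every point of $K$ has such a neighborhood $V$ in $K$.

Both (2) and (3) pass to subsequences. Hence the ordered condition holds on a finite union of sets if it holds on each of them.

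Both conditions are inherited by closed convex subsets of $K$. They are also preserved by adding a mapping $C:K\to X^*$ with relatively norm compact range. Indeed, along a subsequence $C(x_n)$ converges to some $g$ and $\langle g,x_n\rangle$ converges, so that $\langle C(x_n),x_m-x_n\rangle\to0$ as $m,n\to\infty$.

**Theorem 2.1** *The ordered $(S)_+$ condition on $K$ implies the two-sided $(S)_+$ condition, which implies the $(S)_+$ condition. If $K$ is weakly compact, all three are equivalent.*

*Proof* The first implication holds because (2) implies (3).

For the second, assume (1), and let $y$ be a weak-star cluster point of $\{y_n\}$. Choose $n_1<n_2<\cdots$ so that, for $l<k$, the numbers
$$|\langle y,x_{n_k}-x\rangle|,\qquad|\langle y_{n_l},x_{n_k}-x\rangle|,\qquad|\langle y_{n_k}-y,x_{n_l}-x\rangle|$$
are less than $1/k$. At step $k$, the first two requirements hold for all large indices and the third for infinitely many. Then $\langle y_{n_k},x_{n_l}-x\rangle\to0$ as $k,l\to\infty$ with $k\ne l$. Together with (1), this gives (2) for the subsequence.

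Finally, let $K$ be weakly compact, let $T$ satisfy $(S)_+$, and assume (3). We may suppose that $x_n\xrightarrow{w}x\in K$. Given $\varepsilon>0$, there is $k$ such that
$$\liminf_n\langle y_n,u-x_n\rangle\ge-\varepsilon$$
for $u=x_m$, $m\ge k$. Since $\{y_n\}$ is bounded, this extends to the closed convex hull of these points, which contains $x$. Thus (1) holds. $\square$

The next lemma makes separability assumptions unnecessary.

**Lemma 2.2** *Let $T$ satisfy the ordered $(S)_+$ condition on $V$. Let $(x_i,y_i)_{i\in I}$ be a family in $\mathcal G(T)$ with $x_i\in V$, and let $\mathcal U$ be an ultrafilter on $I$. If*
$$\lim_{j,\mathcal U}\lim_{i,\mathcal U}\langle y_i,x_j-x_i\rangle\ge0,$$
*then $x_i$ converges in norm along $\mathcal U$ to a point of $K$.*

*Proof* Put $\rho=\lim_{j,\mathcal U}\lim_{i,\mathcal U}\|x_i-x_j\|$ and suppose that $\rho>0$. Choose $i_1,i_2,\dots$ successively so that
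$$\lim_{i,\mathcal U}\langle y_i,x_{i_k}-x_i\rangle>-1/k,\qquad\lim_{i,\mathcal U}\|x_i-x_{i_k}\|>\rho/2,$$
and, for $l<k$,
$$\langle y_{i_k},x_{i_l}-x_{i_k}\rangle>-1/l,\qquad\|x_{i_k}-x_{i_l}\|>\rho/2.$$
At each step there are finitely many requirements, and each holds on a member of $\mathcal U$. The resulting sequence satisfies (3) and has no convergent subsequence, a contradiction. So $\rho=0$, and the family is Cauchy along $\mathcal U$. It converges because $K$ is complete. $\square$

### Examples

**Example 2.3** Let $K=\{x\in\ell^1:x\ge0,\ \|x\|=1\}$, with unit vectors $e_k$. Consider the operator $A:\ell^1\to\ell^\infty$ given by
$$(Ax)(i)=\sum_{k<i}x(k)-\sum_{k>i}x(k).$$
Up to sign this is Gossez's operator [11]. It is skew, and $\|A\|\le1$.

Suppose that $x_n\in K$ converges coordinatewise to $z$, and put $t=1-\|z\|$. Then $(Ax_n)(i)\to(Az)(i)-t$ for each $i$, while $(Az)(i)\to1-t$ as $i\to\infty$. Hence
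$$\lim_m\lim_n\langle Ax_n,x_m-x_n\rangle=\lim_m\langle Az,x_m\rangle-t=t(1-t)-t=-t^2.$$
If $t=0$, then $x_n\to z$ in norm. Therefore $A$ satisfies the ordered condition on $K$.

Since $\langle-Ax_n,x_m-x_n\rangle=\langle Ax_m,x_n-x_m\rangle$, the operator $-A$ satisfies the two-sided condition. However, $\mathrm{GVI}(-A,K)$ has no solution, because $\langle-Ax,e_i-x\rangle\to-1$ for every $x\in K$. Thus the two-sided condition alone does not give existence.

**Example 2.4** Keep $K$ and $A$ as above. Let $g_k\in\ell^\infty$ take the values $5,3,0$ at $i<k$, $i=k$, $i>k$, respectively. Put
$$T(x)=Ax+\sum_k\theta_k(x)g_k,\qquad\theta_k(x)=\max\{0,\,1-100\|x-e_k\|\}.$$
Near any point at most one term of the sum is nonzero. So $T$ is bounded and continuous, and it satisfies the ordered condition locally.

It also satisfies the two-sided condition. Assume (2). If the sum stays in a compact set along a subsequence, Example 2.3 applies. Otherwise we may suppose that $\|x_n-e_{k_n}\|<1/100$, that $k_n$ increases strictly, and that $\theta_{k_n}(x_n)\to\theta$. Then $\langle T(x_n),x_m-x_n\rangle$ is within $14/100+o(1)$ of $2\theta-1$ for $m<n$, and of $1-3\theta$ for $m>n$. One of these two numbers is at most $-1/5$, contradicting (2).

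On the other hand, $T(e_n)=(4,\dots,4,3,1,1,\dots)$, with $3$ in position $n$. So $e_n$ solves the problem on $\mathrm{co}\{e_1,\dots,e_n\}$, and the ordered condition fails on $K$. Moreover, weakly compact subsets of $\ell^1$ are norm compact. Hence, for every weakly compact $Q\subset K$ and all large $n$,
$$\langle T(e_n),u-e_n\rangle\ge0\quad\text{for all }u\in Q.$$
Theorem 3.2 will therefore cover a problem for which Galerkin solutions escape and Fan's coercivity condition fails.

The following construction supplies examples on arbitrary separable sets. Like Kadec's renorming, it uses distances to finite-dimensional subspaces.

**Theorem 2.5** *Let $K$ be a nonempty closed bounded convex subset of a separable Banach space. There is a bounded Kakutani mapping $D$ on $K$ such that $D+B$ satisfies the ordered $(S)_+$ condition on $K$ for every $B:K\to X^*$ with Lipschitz constant $c<1/8$.*

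*Proof* Take finite-dimensional subspaces $\{0\}=X_0\subset X_1\subset\cdots$ with dense union. Put
$$p_k(x)=\operatorname{dist}(x,X_k),\qquad N(x,u)=\sum_{k\ge0}\bigl(p_k(x)-p_{k+1}(x)\bigr)p_k(u).$$
The sum over $k\ge l$ is at most $p_l(x)p_l(u)$, which tends to zero uniformly on compact sets. So $N$ is continuous, and $N(x,\cdot)$ is a seminorm bounded by $\|x\|\,\|\cdot\|$. Define
$$D(x)=\{z\in X^*:\langle z,x\rangle=N(x,x),\ \langle z,u\rangle\le N(x,u)\text{ for all }u\in X\}.$$
The values are nonempty by the Hahn–Banach theorem, and they are convex. The set $D(K)$ is bounded, and the graph is closed in $K\times X_s^*$. By Alaoglu's theorem, $D$ is a Kakutani mapping.

Let $z_n\in D(x_n)$. Pass to a subsequence such that, for each $k$, some nearest points to $x_n$ in $X_k$ converge, $p_k(x_n)$ has a limit $q_k$, and $\langle B(x_k),x_n\rangle$ converges. With $\rho=\lim_kq_k$, we have
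$$\limsup_{m,n\to\infty}\|x_m-x_n\|\le2\rho.$$
Put $s=\sum_k(q_k-q_{k+1})q_k$. The tail estimate and dominated convergence give $\lim_m\lim_nN(x_n,x_m)=s$. Since $(p_k-p_{k+1})p_k\ge(p_k^2-p_{k+1}^2)/2$, we also have, for each $l$,
$$\liminf_nN(x_n,x_n)\ge\sum_{k<l}(q_k-q_{k+1})q_k+q_l^2/2.$$
The right side tends to $s+\rho^2/2$. Furthermore,
$$\langle z_n,x_m-x_n\rangle\le N(x_n,x_m)-N(x_n,x_n),$$
$$\langle B(x_n),x_m-x_n\rangle\le\langle B(x_l),x_m-x_n\rangle+c\|x_n-x_l\|\,\|x_m-x_n\|.$$
Letting $n$, $m$ and $l$ tend to infinity in this order, we obtain
$$\limsup_m\limsup_n\langle z_n+B(x_n),x_m-x_n\rangle\le(4c-\tfrac12)\rho^2.$$
Thus (3) forces $\rho=0$, and the subsequence is Cauchy. $\square$

## 3 Generalized variational inequalities

We need two standard facts.

(i) A Kakutani mapping takes compact sets to weak-star compact sets, and its graph is closed in $K\times X_s^*$. Suppose that $y_i\in T(x_i)$ is bounded and that $x_i\to x\in K$ in norm along an ultrafilter. Then the weak-star limit $y$ of $y_i$ belongs to $T(x)$, and $\langle y_i,u-x_i\rangle\to\langle y,u-x\rangle$ for every $u$.

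(ii) Let $Y\subset X_s^*$ be convex and compact, and let $x\in K$. If $\max_{y\in Y}\langle y,u-x\rangle\ge0$ for every $u\in K$, then a single $y\in Y$ satisfies all these inequalities. This follows from the minimax theorem [19].

Let $\mathcal F$ be the family of nonempty finite subsets of $K$. Fix an ultrafilter $\mathcal U$ on $\mathcal F$ containing all the sets $\{E:E\supset F\}$, $F\in\mathcal F$.

**Lemma 3.1** *Let $P$ be the convex hull of a finite set containing $0$. Let $T$ be a Kakutani mapping on $P$, and let $\varphi:P\to[0,1]$ be continuous. There are $t\in[0,1]$, $v\in P$ and $y\in T(tv)$ such that*
$$t=\varphi(tv),\qquad\langle y,u-v\rangle\ge0\quad\text{for all }u\in P.$$

*Proof* Put $Y=\operatorname{span}P$. Let $Z$ be a closed ball of $Y^*$ containing the restrictions to $Y$ of all elements of $T(P)$. Apply Kakutani's fixed point theorem on $[0,1]\times P\times Z$ to
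$$(t,v,z)\longmapsto\{\varphi(tv)\}\times\operatorname*{argmin}_{u\in P}\langle z,u\rangle\times\{y|_Y:y\in T(tv)\}.\qquad\square$$

Taking $\varphi=1$ and translating, we recover the classical solvability of the problem on polytopes. We now prove the main theorem.

**Theorem 3.2** *Let $K$ be a nonempty, bounded, complete and convex subset of a normed space, and let $T$ be a bounded Kakutani mapping on $K$. Assume that*

(i) *$T$ satisfies the two-sided $(S)_+$ condition;*

(ii) *$T$ satisfies the ordered $(S)_+$ condition locally.*

*Then $\mathrm{Sol}(T,K)$ is nonempty and norm compact.*

*Proof* Translate so that $0\in K$. Put $M=\sup\{|\langle y,v\rangle|:y\in T(K),\ v\in K\}$ and
$$S=\bigcup_{0\le t\le1}\mathrm{Sol}(T,tK).$$
Note that $0\in S$.

We first record a limiting argument. Let $x_i\in t_iK$ and $y_i\in T(x_i)$, with $t_i\to t$ and $x_i\to x$ along an ultrafilter. Suppose that, for each $u\in K$, the inequality $\langle y_i,t_iu-x_i\rangle\ge0$ holds on a member of the ultrafilter. Then
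$$x\in\mathrm{Sol}(T,tK).\tag{4}$$
Indeed, $x\in tK$ because $K$ is closed and bounded, and the inequalities pass to the limit by the first fact above.

*Step 1: $S$ is compact.* Let $(x_n,y_n)$ solve $\mathrm{GVI}(T,t_nK)$, and write $x_n=t_nv_n$ with $v_n\in K$. We may assume that $t_n\to t$. Then
$$\langle y_n,x_m-x_n\rangle=\langle y_n,t_nv_m-x_n\rangle+(t_m-t_n)\langle y_n,v_m\rangle\ge-M|t_m-t_n|.\tag{5}$$
By (i), a subsequence of $\{x_n\}$ converges. By (4), its limit belongs to $\mathrm{Sol}(T,tK)$. So $S$ is compact. Taking $t_n=1$ shows that $\mathrm{Sol}(T,K)$ is compact.

*Step 2: approximate solutions near $S$.* By (ii), finitely many relatively open sets on which the ordered condition holds cover $S$. Hence, for some $\delta>0$, it holds on
$$V=\{x\in K:\operatorname{dist}(x,S)<\delta\}.$$
Put $\varphi(x)=\max\{0,\,1-\operatorname{dist}(x,S)/\delta\}$. For $E\in\mathcal F$, apply Lemma 3.1 on $P_E=\mathrm{co}(E\cup\{0\})$. We obtain $v_E\in P_E$, $x_E=t_Ev_E$ and $y_E\in T(x_E)$ such that
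$$t_E=\varphi(x_E),\qquad\langle y_E,t_Eu-x_E\rangle\ge0\quad\text{for all }u\in P_E.$$
If $t_E=0$, then $x_E=0\in S$ and $\varphi(x_E)=1$, which is absurd. Hence $\varphi(x_E)>0$, that is, $x_E\in V$.

*Step 3: passage to the limit.* Put $t=\lim_{\mathcal U}t_E$. If $E\supset F$, then $v_F\in P_E$, and as in (5),
$$\langle y_E,x_F-x_E\rangle\ge-M|t_F-t_E|.$$
Therefore $\lim_{F,\mathcal U}\lim_{E,\mathcal U}\langle y_E,x_F-x_E\rangle\ge0$. By Lemma 2.2, $x_E$ converges along $\mathcal U$ to some $x\in K$. By (4), $x\in\mathrm{Sol}(T,tK)\subset S$. Consequently
$$t=\lim_{\mathcal U}\varphi(x_E)=\varphi(x)=1,$$
and $x\in\mathrm{Sol}(T,K)$. $\square$

When $K$ is weakly compact, Theorem 2.1 shows that (i) and (ii) together are exactly the $(S)_+$ condition. Thus Theorem 3.2 contains [7, Theorem 3.2]. Example 2.3 shows that (ii) cannot be omitted.

To examine necessity, consider the following property.

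(H) For every nonempty closed convex $L\subset K$ and every affine $C:X\to X^*$ with compact linear part, $\mathrm{Sol}(T+C,L)$ is nonempty and norm compact.

**Theorem 3.3** *Let $K$ be a nonempty closed bounded convex subset of a Banach space $X$, and let $T$ be a bounded Kakutani mapping on $K$.*

(i) *Property* (H) *implies the two-sided $(S)_+$ condition. The converse holds if $T$ satisfies the ordered condition locally.*

(ii) *If $K$ is weakly compact,* (H) *is equivalent to the $(S)_+$ condition.*

(iii) *If $T$ is the restriction of a continuous affine mapping $X\to X^*$, then* (H) *is equivalent to the ordered condition on $K$. It is also equivalent to conditions* (i) *and* (ii) *of Theorem 3.2 taken together.*

*Proof* The hypotheses of Theorem 3.2 pass from $(T,K)$ to $(T+C,L)$, so they imply (H).

(i) Suppose that (2) holds and that $\{x_n\}$ has no convergent subsequence. We use the Kadec–Pełczyński criterion [1, Theorem 1.5.6]: a bounded set that is bounded away from zero contains a basic sequence, unless its weak closure is weakly compact and omits zero.

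If $\{x_n\}$ has a weakly convergent subsequence, let $z$ be its limit. Otherwise put $z=0$. In either case the criterion applies to a tail of $\{x_n-z\}$. Passing to a subsequence and extending the coefficient functionals, we obtain a bounded sequence $\{f_k\}$ in $X^*$ with $\langle f_k,x_n-z\rangle=\delta_{kn}$. By (2), we may also assume that
$$\langle y_n,x_m-x_n\rangle\ge-2^{-\min\{m,n\}}\quad\text{for all }m,n.$$
The affine mapping
$$C(x)=\sum_k2^{-k}\bigl(1-2\langle f_k,x-z\rangle\bigr)f_k$$
has compact linear part. For $m\ne n$,
$$\langle C(x_n),x_m-x_n\rangle=2^{-m}+2^{-n}.$$
So every $x_n$ belongs to $\mathrm{Sol}(T+C,L)$, where $L=\overline{\mathrm{co}}\{x_n:n\ge1\}$. This solution set is not compact, and (H) fails.

(ii) Combine (i) with Theorem 2.1.

(iii) It remains to show that (H) implies the ordered condition on $K$. Suppose that (3) holds and that $\{x_n\}$ has no convergent subsequence. By Ramsey's theorem and a diagonal argument, we may assume that $\langle T(x_n),x_m\rangle$ tends, as $\min\{m,n\}\to\infty$, to $a$ for $m<n$, to $b$ for $m=n$, and to $c$ for $m>n$.

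Condition (3) gives $a\ge b$. If $c\ge b$, then (2) holds, contrary to (i). Hence $c<b\le a$.

Put $\varepsilon=(b-c)/8$. Discard finitely many terms so that all the numbers $\langle T(x_n),x_m\rangle$ are within $\varepsilon$ of their respective limits. For a finite convex combination $x=\sum\mu_nx_n$, we have
$$\langle T(x),x\rangle\ge\frac{a+c}2\Bigl(1-\sum\mu_n^2\Bigr)+b\sum\mu_n^2-\varepsilon\ge\frac{b+c}2-\varepsilon.$$
On the other hand, $\langle T(x),x_m\rangle\le c+\varepsilon$ for large $m$. With $L=\overline{\mathrm{co}}\{x_n:n\ge1\}$, it follows that
$$\inf_{u\in L}\langle T(x),u-x\rangle\le-(b-c)/4.$$
The left side is continuous in $x$, so this inequality holds throughout $L$. Thus $\mathrm{Sol}(T,L)$ is empty, contradicting (H). $\square$

We do not claim that the local ordered condition is necessary for general nonlinear mappings.

**Remark 3.4** In a separable Banach space, the original $(S)_+$ condition is insufficient on *every* closed bounded convex set $K$ that is not weakly compact. By James's theorem [14], some $f\in X^*$ does not attain its infimum on $K$. Put $g(x)=\langle f,x\rangle-\inf_Kf>0$. Take $D$ from Theorem 2.5 and $M>\sup\{|\langle z,u-x\rangle|:z\in D(K),\ u,x\in K\}$. Define
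$$T(x)=f+\frac{g(x)}{2M}D(x).$$
This is a bounded Kakutani mapping. It satisfies $(S)_+$, because $D$ does and $g$ is positive and weakly continuous. Yet $\inf_{u\in K}\langle y,u-x\rangle\le-g(x)/2<0$ for every $(x,y)\in\mathcal G(T)$.

We turn to mappings that need not be bounded. Recall that $T$ is *pseudomonotone in the sense of Brézis* if, whenever a sequence in $\mathcal G(T)$ satisfies (1) and $u\in K$, there is $y\in T(x)$ with
$$\langle y,u-x\rangle\ge\limsup_n\langle y_n,u-x_n\rangle.$$
In place of weak compactness we use the following condition.

(W) There is a weakly compact convex set $Q\subset K$, possibly empty, with this property: if $(x_n,y_n)\in\mathcal G(T)$ and
$$\langle y_n,u-x_n\rangle\ge0\quad\text{for all }n\text{ and all }u\in Q\cup\{x_1,\dots,x_{n-1}\},$$
then a subsequence of $\{x_n\}$ converges weakly to a point of $K$.

This holds with $Q=\emptyset$ if $K$ is weakly compact. It also follows from Fan's coercivity condition, under which the inequalities for $u\in Q$ alone confine $x_n$ to a weakly compact subset of $K$.

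**Theorem 3.5** *Let $K$ be a nonempty convex subset of a normed space. Then $\mathrm{GVI}(T,K)$ has a solution if the following conditions hold.*

(i) *$T$ is a Kakutani mapping on $\mathrm{co}(E)$ for every $E\in\mathcal F$.*

(ii) *$T$ is pseudomonotone in the sense of Brézis.*

(iii) *Condition* (W) *holds.*

*Proof* The sets $K_E=\mathrm{co}(Q\cup E)$, $E\in\mathcal F$, are weakly compact. We prove the theorem assuming that each $\mathrm{GVI}(T,K_E)$ has a solution $(x_E,y_E)$. For $Q=\emptyset$, this assumption follows from Lemma 3.1. That case includes all weakly compact convex sets, and so it supplies the assumption for general $Q$.

Whenever $E_1\subset E_2\subset\cdots$, condition (W) applies to $(x_{E_n},y_{E_n})$. In particular, $\{x_E:E\supset E_0\}$ is bounded for some $E_0$, since otherwise we could arrange $\|x_{E_n}\|>n$. Hence $x_E$ has a weak-star limit $\xi\in X^{**}$ along $\mathcal U$.

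Fix $F\in\mathcal F$. Choose inductively $F\subset E_1\subset E_2\subset\cdots$ and finite subsets $\Phi_1\subset\Phi_2\subset\cdots$ of the unit ball of $X^*$ so that, with $x_n=x_{E_n}$,
$$\|\eta\|\le2\max_{f\in\Phi_n}|\eta(f)|\quad\text{for }\eta\in\operatorname{span}\{\xi,x_1,\dots,x_{n-1}\},$$
$$|\langle f,x_n\rangle-\xi(f)|<1/n\quad\text{for }f\in\Phi_n.$$
By (W), a subsequence converges weakly to some $x\in K$. Every member of $\bigcup_n\Phi_n$ annihilates $x-\xi$. Also, $x-\xi$ lies in the norm closed span of $\xi$ and the $x_n$, on which $\bigcup_n\Phi_n$ is norming. Thus $\xi=x\in K$.

Given $u\in K$, repeat the construction with $F=\{\xi,u\}$. It yields a sequence $(x_n,y_n)\in\mathcal G(T)$ with
$$x_n\xrightarrow{w}\xi,\qquad\langle y_n,\xi-x_n\rangle\ge0,\qquad\langle y_n,u-x_n\rangle\ge0.$$
By (ii), some $y\in T(\xi)$ satisfies $\langle y,u-\xi\rangle\ge0$. The minimax theorem gives one $y$ that works for all $u$. $\square$

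The following consequence contains both Theorems 3.2 and 3.4 of [7].

**Theorem 3.6** *Let $K$ be a nonempty convex subset of a normed space $X$, and let $T$ be a Kakutani mapping satisfying $(S)_+$ and* (W). *If $T$ is bounded or $X$ is barreled, then $\mathrm{GVI}(T,K)$ has a solution.*

*Proof* It suffices to check pseudomonotonicity. Assume (1) and fix $u\in K$. Pass to a subsequence along which $\langle y_n,u-x_n\rangle$ tends to its upper limit, and then to one with $x_n\to x$ in norm. The image under $T$ of $\{x\}\cup\{x_n:n\ge1\}$ is weak-star compact. Under either hypothesis it is norm bounded. Any weak-star cluster point of $\{y_n\}$ therefore lies in $T(x)$ and satisfies the required inequality. $\square$

## 4 Exceptional families of elements

Let $K$ be a nonempty closed convex cone in a Banach space $X$, with dual cone $K^*\subset X^*$. The complementarity problem $\mathrm{MCP}(T,K)$ asks for $(x,y)\in\mathcal G(T)$ with $y\in K^*$ and $\langle y,x\rangle=0$. Put
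$$K_r=\{x\in K:\|x\|\le r\},\qquad J(x)=\{z\in X^*:\langle z,x\rangle=\|x\|^2,\ \|z\|=\|x\|\}.$$

We call $\{x_r\}_{r>0}\subset K$ an *exceptional family of elements* if $\|x_r\|\to\infty$ as $r\to\infty$ and, for each $r$, there are $\mu_r>0$, $y_r\in T(x_r)$ and $z_r\in J(x_r)$ such that
$$y_r+\mu_rz_r\in K^*,\qquad\langle y_r+\mu_rz_r,x_r\rangle=0.\tag{6}$$
In a Hilbert space this is the notion used in [7]; see [2] for exceptional families in Banach spaces.

**Theorem 4.1** *Let $T$ be a Kakutani mapping on $K$. Assume that either*

(i) *$T$ is bounded, and its restriction to each $K_r$ satisfies the two-sided $(S)_+$ condition and, locally, the ordered $(S)_+$ condition; or*

(ii) *$X$ is reflexive and $T$ satisfies the $(S)_+$ condition.*

*Then $\mathrm{MCP}(T,K)$ has a solution or there is an exceptional family of elements.*

*Proof* By Theorem 3.2 or Theorem 3.6, each $\mathrm{GVI}(T,K_r)$ has a solution $(x_r,y_r)$. Thus $-y_r$ is normal to $K_r$ at $x_r$.

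The point $0\in K$ is interior to the ball of radius $r$. By the Moreau–Rockafellar sum rule, the normal cone to $K_r$ is therefore the sum of the normal cones to $K$ and to that ball. At $x_r$, the first is $\{-y:y\in K^*,\ \langle y,x_r\rangle=0\}$. The second is $\{0\}$ if $\|x_r\|<r$, and $\{\mu z:\mu\ge0,\ z\in J(x_r)\}$ if $\|x_r\|=r$.

Hence (6) holds with some $\mu_r\ge0$, where $\mu_r=0$ if $\|x_r\|<r$. If some $\mu_r$ vanishes, then $(x_r,y_r)$ solves $\mathrm{MCP}(T,K)$. Otherwise $\|x_r\|=r$ for all $r$, and $\{x_r\}$ is exceptional. $\square$

Case (ii) includes [7, Theorem 4.1]. Case (i) requires no reflexivity.

## References

1. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
2. Bianchi, M., Hadjisavvas, N., Schaible, S.: Exceptional families of elements for variational inequalities in Banach spaces. J. Optim. Theory Appl. **129**, 23–31 (2006)
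3. Brézis, H.: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier **18**, 115–175 (1968)
4. Browder, F.E.: Existence theorems for nonlinear partial differential equations. Proc. Symp. Pure Math. **16**, 1–60 (1970)
5. Browder, F.E., Hess, P.: Nonlinear mappings of monotone type in Banach spaces. J. Funct. Anal. **11**, 251–294 (1972)
6. Chen, Y., Cho, Y.J.: Monotone type operators in nonreflexive Banach spaces. Fixed Point Theory Appl. **2014**, 119 (2014)
7. Chiang, Y., Wang, R.-Y.: The $(S)_+$ condition on generalized variational inequalities. J. Glob. Optim. **42**, 467–474 (2008)
8. Colturato, M., Degiovanni, M.: A Fredholm alternative for quasilinear elliptic equations with right hand side measure. arXiv:1510.04201 (2015)
9. Ernst, E., Théra, M.: A converse to the Lions–Stampacchia theorem. ESAIM Control Optim. Calc. Var. **15**, 810–817 (2009)
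10. Fan, K.: Some properties of convex sets related to fixed point theorems. Math. Ann. **266**, 519–537 (1984)
11. Gossez, J.-P.: On the range of a coercive maximal monotone operator in a nonreflexive Banach space. Proc. Am. Math. Soc. **35**, 88–92 (1972)
12. Granas, A., Dugundji, J.: Fixed Point Theory. Springer, New York (2003)
13. Inoan, D., Kolumbán, J.: On pseudomonotone set-valued mappings. Nonlinear Anal. **68**, 47–53 (2008)
14. James, R.C.: Weakly compact sets. Trans. Am. Math. Soc. **113**, 129–140 (1964)
15. Kien, B.T., Wong, M.M., Wong, N.C., Yao, J.C.: Solution existence of variational inequalities with pseudomonotone operators in the sense of Brézis. J. Optim. Theory Appl. **140**, 249–263 (2009)
16. Le, V.K.: On the existence of solutions of variational inequalities in nonreflexive Banach spaces. Banach J. Math. Anal. **13**, 293–313 (2019)
17. Petryshyn, W.V.: Generalized Topological Degree and Semilinear Equations. Cambridge University Press (1995)
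18. Simons, S.: The range of a monotone operator. J. Math. Anal. Appl. **199**, 176–201 (1996)
19. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
20. Wang, F., Chen, Y., O'Regan, D.: Degree theory for $(S_+)$ mappings in non-reflexive Banach spaces. Appl. Math. Comput. **202**, 229–232 (2008)
21. Wang, F., Chen, Y., O'Regan, D.: Degree theory for monotone type mappings in non-reflexive Banach spaces. Appl. Math. Lett. **22**, 276–279 (2009)
22. Whitley, R.: An elementary proof of the Eberlein–Šmulian theorem. Math. Ann. **172**, 116–118 (1967)
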